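# Regularized state constraints that contradict the Dirichlet condition: clamping to the opposite bound, oscillation and blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev regularization of a state-constrained Poisson control problem is solvable even if the bounds exclude the Dirichlet value, so that the original problem is infeasible. Its solutions are studied in this situation for a vanishing parameter $\epsilon$. For two separated continuous bounds the states are precompact in $L^2$. Wherever the boundary and the bounds are smooth and the Dirichlet value violates one bound, every accumulation point takes the value and the normal derivative of the *other* bound. If boundary and bounds are smooth and each boundary component is compatible throughout or incompatible throughout, the whole path converges to the solution of a fourth-order double obstacle problem. In contrast, the unshifted Moreau–Yosida path has uncountably many accumulation points as soon as the two bounds are constant and incompatible near one flat piece of the boundary. For a single incompatible bound on a smooth domain, the Lavrentiev states grow like $\epsilon^{-2/3}$, and their rescaled limit is identified.

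*Mathematics subject classification:* primary 49K20; secondary 35B25, 49J45, 65K10.

*Keywords and phrases:* Boundary layers, infeasible problems, Lavrentiev regularization, mixed control-state constraints, Moreau–Yosida regularization.

## 1. Introduction

Consider the mixed control-state constrained problem

$$
\left.\begin{array}{ll}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\\
\text{over} & (y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
\text{subject to} & Ay=u+f,\qquad a\le cu+y\le b\quad\text{a.e. in }\Omega .
\end{array}\right\}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$, $A=-\Delta$, $\alpha>0$ and $f,y_d\in L^2(\Omega)$. The bounds $a,b\in C(\bar\Omega)$ satisfy $a<b$ on $\bar\Omega$. The weight is $c=\epsilon\kappa$, where $0<\epsilon\le1$ and $\kappa\in C^\infty(\bar\Omega)$ is positive on $\bar\Omega$. Norms and inner products without subscript are those of $L^2$. We write $(y_\epsilon,u_\epsilon)$ for the solution.

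Problem (1.1) is the Lavrentiev regularization [13] of the state-constrained problem

$$
\text{minimize } J(y,u)\quad\text{subject to}\quad y\in H^1_0(\Omega),\quad Ay=u+f,\quad a\le y\le b.\tag{1.2}
$$

Convergence as $\epsilon\downarrow0$ and error estimates of order $\sqrt\epsilon$ are known under various hypotheses; see [4, 8, 11]. A common alternative is the Moreau–Yosida regularization [9, 10]. Without shift parameters it reads

$$
\text{minimize } J(y,u)+\frac\gamma2\|\beta(y)\|^2\quad\text{subject to}\quad y\in H^1_0(\Omega),\quad Ay=u+f,\tag{1.3}
$$

where $\beta(q):=\max(0,q-b)+\min(0,q-a)$ and $\gamma\to\infty$.

All these results presuppose that (1.2) is feasible, and the asymptotic analysis of Hintermüller [8, Section 6] assumes $b|_\Gamma>0$. However, Examples 1 and 3 of [8] are posed on the unit square with

$$
a=-0.1\,|x_1+x_2-1|,\qquad b=a+0.045,\tag{1.4}
$$

so that $b<0$ on more than half of $\Gamma$. Problem (1.1) is well posed for these data, and [8] reports large multipliers and controls near that part of the boundary. Problem (1.2) has no feasible point. This raises our question: *if the bounds contradict the Dirichlet condition, what does the regularization converge to, and which boundary condition replaces $y=0$?*

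Existing theory for infeasible convex programs relates augmented Lagrangian iterates to a closest feasible problem. We refer to Chiche and Gilbert [5], Dai and Zhang [6] and, in Hilbert space, Andrews, Carpentier and Taylor [1]. In our situation no closest feasible problem exists, since the infimum of $\|\beta(y)\|$ over all states is zero and is not attained. To our knowledge the question has not been treated before.

One might expect the Dirichlet value to be replaced by the nearest admissible value, that is, by $y=b$ where $b<0$. We prove instead that, at all such points near which $\Gamma$, $a$ and $b$ are smooth, every accumulation point of $y_\epsilon$ satisfies

$$
y=a\qquad\text{and}\qquad\partial_\nu y=\partial_\nu a
$$

(Theorem 4.1). This holds however small the violation is, and for all $y_d$, $f$, $\alpha$ and $\kappa$. If $\Gamma$ and the bounds are smooth and the compatible and incompatible parts of $\Gamma$ do not meet, the whole path converges (Theorem 4.2). When they do meet, as for (1.4), we describe the accumulation points but do not prove that there is only one.

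The path of (1.3) behaves differently. Near a flat boundary piece with constant incompatible bounds it sweeps across almost all of $[a,b]$ infinitely often (Theorem 5.1). Finally, for a single incompatible bound on a smooth domain, the Lavrentiev states diverge like $\epsilon^{-2/3}$ (Theorem 6.1).

Our general tools are classical: boundary-layer correctors [12], Caccioppoli estimates and $\Gamma$-convergence [2]. The fourth-order view of (1.2) is surveyed in [3]. The form of the optimality system is taken from [8].

Section 2 derives a local comparison estimate, and Section 3 constructs the boundary layer. The limit is identified in Section 4. Sections 5 and 6 treat problem (1.3) and the unilateral case.

## 2. First-order optimality system and local estimates

With any pair of functions $(y,p)$ we associate

$$
\lambda=c^{-2}\beta(y+cp),\qquad u=p-c\lambda .\tag{2.1}
$$

Then $y+cu$ is the pointwise projection of $y+cp$ onto $[a,b]$. Hence

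$$
a\le y+cu\le b,\qquad \lambda\,(y+cu-z)\ge0\quad\text{whenever } a\le z\le b.\tag{2.2}
$$

By [8, Section 2], problem (1.1) has a unique solution. It is characterized by the existence of $p_\epsilon\in H_0^1(\Omega)$ such that $(\lambda_\epsilon,u_\epsilon)$ is associated with $(y_\epsilon,p_\epsilon)$ by (2.1) and

$$
Ay_\epsilon=u_\epsilon+f,\qquad Ap_\epsilon+\lambda_\epsilon=\alpha^{-1}(y_d-y_\epsilon).\tag{2.3}
$$

This is [8, Theorem 2.2] with $\sigma=\alpha c^{-2}$, after division of the adjoint state and the multiplier by $\alpha$. Its derivation uses only the invertibility of $c+A^{-1}$ in $L^2(\Omega)$, so it applies to Lipschitz domains.

Below, $C$ denotes constants independent of $\epsilon$ and $\gamma$, and $q_\pm=\max(0,\pm q)$. We set $M=\max_{\bar\Omega}\max(|a|,|b|)$.

**Lemma 2.1.** *We have $\|(|y_\epsilon|-M)_+\|\le C\epsilon$ and $\epsilon\|p_\epsilon\|\le C$.*

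*Proof.* The state solves $Ay_\epsilon+y_\epsilon/c=v/c+f$, where $v=y_\epsilon+cu_\epsilon$ satisfies $|v|\le M$. Testing with $\operatorname{sign}(y_\epsilon)(|y_\epsilon|-M)_+$ gives the first bound, and thus $\|u_\epsilon\|\le C/\epsilon$. For the second, test $Ap_\epsilon+p_\epsilon/c=u_\epsilon/c+\alpha^{-1}(y_d-y_\epsilon)$ with $p_\epsilon$. □

Let $\Gamma_s$ be the set of boundary points near which $\Gamma$, $a$ and $b$ are $C^\infty$. Near $\Gamma_s$ we use normal coordinates $x=\xi-d\,\nu(\xi)$, where $\xi\in\Gamma$ and $\nu$ is the outer normal. We distinguish the disjoint, relatively open sets

$$
\Gamma_-=\Gamma_s\cap\{b<0\},\qquad \Gamma_+=\Gamma_s\cap\{a>0\},\qquad \Gamma_0=\operatorname{int}_\Gamma\big(\Gamma_s\cap\{a\le0\le b\}\big).
$$

A *patch* is a set $D=B\cap\Omega$, where $B$ is a sufficiently small ball centred in $\Omega\cup\Gamma_s$. The patch of half the radius is $D'$. By elliptic regularity [7, Chapter 8], $y_\epsilon,p_\epsilon\in H^2(D)$. We write $\|s\|_*$ for the supremum of $(s,\varphi)$ over all $\varphi$ that vanish on $\Gamma$ and near $\partial B$ and satisfy $\|\varphi\|_{H^2(D)}\le1$.

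**Lemma 2.2.** *Let $D$ be a patch and $c=\epsilon\kappa$, where now $0\le\epsilon\le1$. Let $e,\pi\in H^2(D)$ vanish on $\Gamma\cap B$, and let $w,\mu,r,s\in L^2(D)$ satisfy*

$$
Ae=w+r,\qquad A\pi+\mu=s,\qquad w=\pi-c\mu,\qquad \mu\,(e+cw)\ge0.\tag{2.4}
$$

*If $\|e\|+\epsilon\|\pi\|+\|r\|+\epsilon\|s\|+\|s\|_*\le K$, then*

$$
\|e\|_{H^2(D')}+\|w\|_{L^2(D')}+\|\pi\|_{L^2(D')}\le C(K,D,\kappa).
$$

*Proof.* Take $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$ and $\eta=1$ on $D'$, and put $X=1+\|\eta^2w\|$. We test $\epsilon A\pi+\pi/\kappa=w/\kappa+\epsilon s$ with $\eta^4\pi$. Since

$$
(A\pi,\eta^4\pi)\ge-\|\pi\nabla\eta^2\|^2\ge-C\|\eta^2\pi\|\,\|\pi\|,
$$

this gives $\|\eta^2\pi\|\le CX$. Next,

$$
\|\eta\nabla e\|^2=(\eta^2Ae,e)+\tfrac12(e\Delta\eta^2,e)\le CX .
$$

Elliptic regularity then yields $\|\eta^2e\|_{H^2}\le CX$.

Now multiply the inequality in (2.4) by $\eta^4$ and integrate. With $[A,\zeta]e:=A(\zeta e)-\zeta Ae$ we obtain

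$$
\begin{aligned}
0&\le(s,\eta^4e)-(\pi,A(\eta^4e))+(\eta^4(\pi-w),w)\\
&=(s,\eta^4e)-\big(\pi,\eta^4r+[A,\eta^4]e\big)-\|\eta^2w\|^2 .
\end{aligned}
$$

Because $|[A,\eta^4]e|\le C\eta^2(\eta|\nabla e|+|e|)$, it follows that $(X-1)^2\le CX^{3/2}$. Thus $X\le C$. □

To apply the lemma, we choose $\tilde y,\tilde p\in H^2(D)$ vanishing on $\Gamma\cap B$ and define $\tilde\lambda,\tilde u$ by (2.1). By (2.2) and (2.3), the differences

$$
(e,\pi,w,\mu)=(y_\epsilon-\tilde y,\ p_\epsilon-\tilde p,\ u_\epsilon-\tilde u,\ \lambda_\epsilon-\tilde\lambda)
$$

satisfy (2.4) with

$$
r=f-(A\tilde y-\tilde u),\qquad s=\alpha^{-1}(y_d-y_\epsilon)-(A\tilde p+\tilde\lambda).\tag{2.5}
$$

The next lemma recovers normal derivatives from thin strips.

**Lemma 2.3.** *Let $z_k\rightharpoonup z$ in $H^2$ near a compact smooth piece $\Sigma$ of $\Gamma$, with $z_k=0$ on $\Gamma$, and let $\delta_k\downarrow0$. Then, for every $T>0$,*

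$$
\delta_k^{-1}z_k(\xi-\delta_kt\nu)\to-t\,\partial_\nu z(\xi)\quad\text{in }L^2(\Sigma\times(0,T)).
$$

*Proof.* Taylor's formula gives

$$
|z_k(\xi-d\nu)+d\,\partial_\nu z_k(\xi)|^2\le d^3\int_0^d|D^2z_k(\xi-\tau\nu)|^2\,d\tau .
$$

Hence the rescaled function differs from $-t\,\partial_\nu z_k$ by $O(\delta_k^{1/2})$ in $L^2$. By compactness of the trace, $\partial_\nu z_k\to\partial_\nu z$ in $L^2(\Sigma)$. □

## 3. The boundary layer

Near $\Gamma_-$ we use the stretched variable $t=d/\sqrt{c(\xi)}$. With $g=b-a$, the ansatz $y=a+gW$, $cp=gV$ leads to the profile equations

$$
W''=\beta_1(Q)-V,\qquad V''=\beta_1(Q),\qquad Q=W+V,\tag{3.1}
$$

where $\beta_1(q)=\max(0,q-1)+\min(0,q)$. We first study their linearization.

Let $0<t_1<t_2$ depend smoothly on a parameter. Let $\mathscr E$ be the class of functions of the parameter and of $t\ge0$ with the following two properties:

- They are smooth up to the boundary of each of the regions $0<t<t_1$ and $t_1<t<t_2$.
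- For $t>t_2$ they equal $e^{-t}$ times a polynomial in $t$ whose coefficients are smooth in the parameter.

Let $\mathscr E^1$ be the subclass of functions that are $C^1$ in $t$. Differentiating the continuity conditions along $t=t_i$ shows that these functions are $C^1$ in all variables. Finally, let $\chi=0$ on $(t_1,t_2)$ and $\chi=1$ elsewhere.

**Lemma 3.1.** *For $F_1,F_2\in\mathscr E$, the problem*

$$
X''=\chi(X+Z)-Z+F_1,\qquad Z''=\chi(X+Z)+F_2,\qquad X(0)=Z(0)=0\tag{3.2}
$$

*has a solution $X,Z\in\mathscr E^1$. For each fixed parameter value, the homogeneous problem has no nonzero exponentially decaying $C^1$ solution.*

*Proof.* In the homogeneous case,

$$
0=\int_0^\infty(XZ''-ZX'')\,dt=\int_0^\infty\big(\chi X^2+(1-\chi)Z^2\big)\,dt .
$$

Thus $X''=\chi X-(1-\chi)Z=0$, and so $X\equiv0$. Then $Z''=\chi Z$, and $Z$ vanishes on $(t_1,t_2)$. Hence $Z\equiv0$.

For $t>t_2$ the equations read $X''-X=F_1$ and $Z''-Z=X+F_2$. Their solutions of the required form make up a two-dimensional affine space. We continue them to $t=0$ as $C^1$ solutions. The boundary conditions then become a $2\times2$ linear system whose data are smooth in the parameter. It is nonsingular by the first part. □

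**Lemma 3.2.** *For every $m>0$ there are $0<t_1<t_2$ and a solution of (3.1) with $W(0)=1+m$ and $V(0)=0$ such that*

$$
Q>1\ \text{ on }[0,t_1),\qquad 0<Q<1\ \text{ on }(t_1,t_2),\qquad Q=-k(t-t_2)e^{-t}\ \text{ on }[t_2,\infty),
$$

*where $k>0$, and $Q'(t_i)<0$ for $i=1,2$. With $m$ as the parameter, $t_1$ and $t_2$ are smooth and $W,V\in\mathscr E^1$.*

*Proof.* We integrate towards the boundary in the variable $\tau=t_2-t$. Let $G(\tau)=\tau/2+\tau^2/2+\tau^3/12$ and fix $\ell>0$. For the moment we replace the threshold $1$ in $\beta_1$ by $G(\ell)$. Put

$$
\begin{aligned}
W&=e^\tau, & V&=(\tau/2-1)e^\tau &&\text{for }\tau\le0,\\
W&=1+\tau+\tau^2/2+\tau^3/12, & V&=-1-\tau/2 &&\text{for }0\le\tau\le\ell .
\end{aligned}
$$

These functions are $C^1$ and solve the equations, with $Q=\tau e^\tau/2$ and $Q=G(\tau)$, respectively. For $\tau=\ell+\sigma$ we write $R=Q-G(\ell)$ and solve

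$$
R''=2R-V,\quad V''=R,\qquad (R,R',V,V')|_{\sigma=0}=\big(0,\ G'(\ell),\ -1-\tfrac\ell2,\ -\tfrac12\big).
$$

As long as $V\le0$, the function $R$ is increasing and convex. Therefore

$$
R\ge G'(\ell)\sigma,\qquad V\ge-1-\ell/2-\sigma/2+G'(\ell)\sigma^3/6 .\tag{3.3}
$$

Thus $V$ has a first zero $\sigma_0>0$, and $V'(\sigma_0)>0$ by convexity. In particular, $\sigma_0$ is smooth in $\ell\ge0$.

Set $t_1=\sigma_0$ and $t_2=\sigma_0+\ell$, and divide $(W,V)$ by $G(\ell)$. This gives a solution of (3.1) with the stated structure, which lies in $\mathscr E^1$ with respect to the parameter $\ell$. It corresponds to

$$
m=m(\ell):=R(\sigma_0)/G(\ell).
$$

It remains to show that $\ell\mapsto m(\ell)$ is a diffeomorphism of $(0,\infty)$. As $\ell\downarrow0$, the numerator has a positive limit, so $m\to\infty$. For large $\ell$, (3.3) gives $\sigma_0\le1$. Hence $R(\sigma_0)\le C\ell^2$ and $m\to0$.

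Suppose that $m'(\ell)=0$. Since $W$ and $V$ are $C^2$ in $t$, differentiating the matching conditions at $t_i$ shows that $\partial_\ell W$ and $\partial_\ell V$ are $C^1$ in $t$. They solve the homogeneous problem (3.2), so they vanish. Differentiating $Q(t_1)=1$ and $Q(t_2)=0$ now gives $\partial_\ell t_1=\partial_\ell t_2=0$. This contradicts $t_2-t_1=\ell$. □

The profile has the upper constraint active next to the boundary, and the *lower* constraint active for all $t>t_2$. We now show that it describes the solution of (1.1).

Let $D$ be a patch centred in $\Gamma_-$ and let $h=\sqrt\epsilon$. Take $(W,V)$ from Lemma 3.2 with $m=-b(\xi)/g(\xi)$, and regard $\xi$ as the parameter.

**Proposition 3.3.** *There are $W_1,V_1\in\mathscr E^1$, independent of $\epsilon$, such that*

$$
\tilde y=a+g\,(W+hW_1),\qquad \tilde p=c^{-1}g\,(V+hV_1)
$$

*vanish on $\Gamma\cap B$ and, for small $\epsilon$,*

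$$
\|y_\epsilon-\tilde y\|_{H^2(D')}+\|u_\epsilon-\tilde u\|_{L^2(D')}\le C .
$$

*Proof.* We have $t=\rho/h$, where $\rho=d/\sqrt{\kappa(\xi)}$ satisfies $\kappa|\nabla\rho|^2=1$ on $\Gamma$. Any $F\in\mathscr E^1$, viewed as a function of $x$, lies in $W^{2,\infty}(D)$. The chain rule and a Taylor expansion of the coefficients in $\rho=ht$ give

$$
\begin{aligned}
g^{-1}c\,\Delta(gF)&=F''+hL_1F+O(h^2e^{-t/2}),\\
g^{-1}c^2\Delta(gF/c)&=F''+hL_2F+O(h^2e^{-t/2}).
\end{aligned}\tag{3.4}
$$

Here $L_1$ and $L_2$ are differential operators of order at most two, independent of $h$. Their coefficients are smooth in $\xi$ and affine in $t$, so they map $\mathscr E^1$ into $\mathscr E$.

Let $(W_1,V_1)$ solve (3.2) with $F_1=-L_1W$ and $F_2=-L_2V$, and put $Q_1=W_1+V_1$. On $\Gamma$ we have $\tilde y=a+g(1+m)=0$ and $\tilde p=0$.

We claim that, for small $h$,

$$
|\beta_1(Q+hQ_1)-\beta_1(Q)-h\chi Q_1|\le CE,\qquad E:=h^2e^{-t/2}+h\sum_{i=1}^2\mathbf 1_{\{|t-t_i|\le Ch\}}.\tag{3.5}
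$$

For $t\le t_2+1$, the left side is $O(h)$. It vanishes unless $|t-t_i|\le Ch$ for some $i$, because $Q'(t_i)\ne0$. For $t\ge t_2+1$, it equals $(Q+hQ_1)_+\le h^2Q_1^2/|Q|$, and there $|Q|\ge e^{-t}/C$. This proves (3.5).

Since $c^2\tilde\lambda=g\,\beta_1(Q+hQ_1)$, relations (3.1), (3.2), (3.4) and (3.5) yield

$$
|A\tilde y-\tilde u-Aa|\le Ch^{-2}E,\qquad |A\tilde p+\tilde\lambda|\le Ch^{-4}E .
$$

The volume element is comparable to $h\,dt\,d\xi$, and

$$
\int_0^\infty E^2\,dt\le Ch^3,\qquad\int_0^\infty tE\,dt\le Ch^2 .
$$

The first bound gives $\|E\|_{L^2(D)}\le Ch^2$. Hence the functions in (2.5) satisfy $\|r\|+\epsilon\|s\|\le C$.

A test function $\varphi$ for $\|\cdot\|_*$, extended by zero, satisfies $|\varphi|\le Cht\,N(\xi)$ with $N(\xi)=\sup_d|\partial_d\varphi(\xi-d\nu)|$. Moreover, $\|N\|_{L^2(\Gamma)}\le C\|\varphi\|_{H^2}$. Therefore

$$
|(A\tilde p+\tilde\lambda,\varphi)|\le Ch^{-2}\int N(\xi)\int_0^\infty tE\,dt\,d\xi\le C\|\varphi\|_{H^2},
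$$

so that $\|s\|_*\le C$. Lemma 2.1 gives $\|e\|+\epsilon\|\pi\|\le C$, and Lemma 2.2 applies. □

## 4. Clamping to the opposite bound

Let $\Omega^\sharp=\Omega\cup\Gamma_0\cup\Gamma_-\cup\Gamma_+$. The limiting boundary conditions are

$$
\left.\begin{array}{ll}
y=0&\text{on }\Gamma_0,\\
y=a,\quad\partial_\nu y=\partial_\nu a&\text{on }\Gamma_-,\\
y=b,\quad\partial_\nu y=\partial_\nu b&\text{on }\Gamma_+ .
\end{array}\right\}\tag{4.1}
$$

**Theorem 4.1.** *Every sequence $\epsilon\downarrow0$ has a subsequence along which $y_\epsilon$ converges in $L^2(\Omega)$. Let $\bar y$ be any such limit and put $\bar u=A\bar y-f$. Then the following hold.*

(i) *The function $\bar y$ is of class $H^2$ near every point of $\Omega^\sharp$. It satisfies $a\le\bar y\le b$ and (4.1).*

(ii) *The convergence is strong in $H^2$ near every point of $\Omega\cup\Gamma_0$.*

(iii) *Let $\varphi\in H^2(\Omega)$ have compact support in $\Omega^\sharp$, with $\varphi=0$ on $\Gamma$, $\partial_\nu\varphi=0$ on $\Gamma_\pm$ and $a\le\bar y+\varphi\le b$. Then*

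$$
(\bar y-y_d,\varphi)+\alpha(\bar u,A\varphi)\ge0 .\tag{4.2}
$$

*Proof.* (1) *Compactness.* On a patch centred in $\Omega$, choose a constant $\tilde y$ between $a$ and $b$. On a patch centred in $\Gamma_0$, choose $\tilde y=a-g\,a(\xi)/g(\xi)$, which lies between $a$ and $b$ and vanishes on $\Gamma$. In both cases take $\tilde p=0$, so that $\tilde\lambda=\tilde u=0$. By Lemmas 2.1 and 2.2,

$$
\|y_\epsilon\|_{H^2(D')}+\|u_\epsilon\|_{L^2(D')}+\|p_\epsilon\|_{L^2(D')}\le C .
$$

Together with the first bound of Lemma 2.1, this gives compactness in $L^2(\Omega)$.

Since $cu_\epsilon\to0$ locally, $a\le\bar y\le b$. Also, $\bar y=0$ on $\Gamma_0$. By (2.3), $p_\epsilon-u_\epsilon=c\lambda_\epsilon\to0$ in the sense of distributions. Hence both $u_\epsilon$ and $p_\epsilon$ converge weakly to $\bar u$ in $L^2(D')$.

(2) *Boundary conditions.* Let $D$ be centred in $\Gamma_-$, and put $e=y_\epsilon-\tilde y$ and $w=u_\epsilon-\tilde u$ as in Proposition 3.3. Since $\tilde y\to a$ in $L^2(D)$, we have $e\rightharpoonup\bar y-a$ in $H^2(D')$. As $e$ vanishes on $\Gamma$, so does $\bar y-a$.

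For small $h$, we have $Q+hQ_1>1$ on $0<t<t_1/2$ and $Q+hQ_1<0$ on $t_2+1<t<t_2+2$. Thus $\tilde y+c\tilde u$ equals $b$ on the first strip and $a$ on the second. Feasibility of $(y_\epsilon,u_\epsilon)$ gives

$$
e+cw\le0\ \text{ on the first strip},\qquad e+cw\ge0\ \text{ on the second}.\tag{4.3}
$$

We divide by $h$ and pass to the limit in $L^2(d\xi\,dt)$, for bounded $t$ and for $\xi$ near the centre of $D$. The squared norm of $cw/h$ is at most $Ch\|w\|^2_{L^2(D')}\to0$. By Lemma 2.3,

$$
e/h\to-t\sqrt{\kappa(\xi)}\,\partial_\nu(\bar y-a).
$$

By (4.3), $\partial_\nu(\bar y-a)$ is both nonnegative and nonpositive, so it vanishes.

The assertion on $\Gamma_+$ follows on replacing $(y,u,f,y_d,a,b)$ by $(-y,-u,-f,-y_d,-b,-a)$. This proves (i).

(3) *Strong convergence.* Let $\eta\ge0$ be smooth with compact support in $\Omega\cup\Gamma_0$. Let $z$ be of class $H^2$ near $\operatorname{supp}\eta$, with $a\le z\le b$ and $z=0$ on $\Gamma_0$. Multiply the second relation of (2.2) by $\eta$ and integrate. Using (2.3) and $c\lambda_\epsilon=p_\epsilon-u_\epsilon$, we find

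$$
(\eta u_\epsilon,u_\epsilon)+\alpha^{-1}\big(\eta(y_\epsilon-y_d),y_\epsilon-z\big)\le\big(p_\epsilon,\ \eta(Az-f)-[A,\eta](y_\epsilon-z)\big).\tag{4.4}
$$

The commutator is of first order, so $[A,\eta](y_\epsilon-\bar y)\to0$ in $L^2$. The choice $z=\bar y$ gives $\limsup(\eta u_\epsilon,u_\epsilon)\le(\eta\bar u,\bar u)$. Hence $u_\epsilon\to\bar u$ strongly in $L^2$ near every point of $\Omega\cup\Gamma_0$. Elliptic regularity gives (ii).

(4) *The variational inequality.* Suppose first that $\varphi$ is supported in $\Omega\cup\Gamma_0$. Take $z=\bar y+\varphi$ and $\eta=1$ near $\operatorname{supp}\varphi$. Then the limit of (4.4) is (4.2).

A general $\varphi$ vanishes on $\Gamma_\pm$ together with its gradient. On the strip $S_\delta$ of width $\delta$ along $\Gamma_\pm$, near $\operatorname{supp}\varphi$, Poincaré's inequality gives

$$
\delta^{-2}\|\varphi\|_{L^2(S_\delta)}+\delta^{-1}\|\nabla\varphi\|_{L^2(S_\delta)}\le C\|D^2\varphi\|_{L^2(S_\delta)}\to0 .
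$$

We multiply $\varphi$ in $S_\delta$ by a cutoff function of $d/\delta$ with values in $[0,1]$. The products are supported in $\Omega\cup\Gamma_0$, are admissible by convexity, and converge to $\varphi$ in $H^2$. This proves (iii). □

**Theorem 4.2.** *Let $\Gamma$ be smooth and let $a,b$ be smooth near $\Gamma$. Assume that on each component of $\Gamma$ one of the conditions $b<0$, $a>0$ or $a\le0\le b$ holds throughout. Then, as $\epsilon\downarrow0$, $y_\epsilon$ converges in $L^2(\Omega)$ and in $H^2_{\rm loc}(\Omega)$ to the unique solution of*

$$
\left.\begin{array}{ll}
\text{minimize}&\frac12\|y-y_d\|^2+\frac\alpha2\|Ay-f\|^2\\
\text{over}&y\in H^2(\Omega),\\
\text{subject to}&a\le y\le b\ \text{ and (4.1)}.
\end{array}\right\}\tag{4.5}
$$

*Proof.* Here $\Omega^\sharp=\bar\Omega$. By Theorem 4.1, every accumulation point is feasible for (4.5) and satisfies (4.2) for all feasible $\bar y+\varphi$. The objective is strictly convex, so this point is the unique minimizer. □

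**Remark 1.** The limit depends discontinuously on the bounds. Let $\Omega$ be smooth, $y_d=f=0$, $a\equiv-1$ and $b$ constant. For $b=0$ we have $y_\epsilon\equiv0$. For every $b\in(-1,0)$ the limit has the boundary value $-1$. Informally, the state enters the admissible band with a slope of order $\epsilon^{-1/2}$, and the cheapest way to stop uses the full width of the band.

**Remark 2.** In Proposition 3.3 we have $c\tilde u=-gW''+O(he^{-t/2})$. Hence, in Theorem 4.2 with $\Gamma\ne\Gamma_0$, the optimal value of (1.1) has the exact order $\epsilon^{-3/2}$. The objective of (4.5) does not contribute at this order.

**Remark 3.** Theorem 4.1 covers the data of [8, Examples 1 and 3] with $A=-\Delta$ and $\kappa=1+|x-(\frac12,\frac12)|^2$. Away from the corners, every accumulation point is clamped to $a$ where $|x_1+x_2-1|>0.45$ on $\Gamma$, and vanishes where $|x_1+x_2-1|<0.45$. Its trace therefore jumps at the four points where $b$ changes sign.

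## 5. Comparison with the Moreau–Yosida regularization

Let $(y^\gamma,u^\gamma)$ solve (1.3), and now put $h=(\alpha/\gamma)^{1/4}$. The optimality conditions are $u^\gamma\in H_0^1(\Omega)$ and

$$
Ay^\gamma=u^\gamma+f,\qquad Au^\gamma+h^{-4}\beta(y^\gamma)=\alpha^{-1}(y_d-y^\gamma).\tag{5.1}
$$

**Theorem 5.1.** *Assume that, near some $\xi_0\in\Gamma$, the boundary is flat and $a,b$ are constants with $0\notin[a,b]$. Let $\Sigma\subset\Gamma$ be a small disc about $\xi_0$, and let $\mathscr M_\rho(y)$ be the mean of $y(\xi-\rho\nu)$ over $\xi\in\Sigma$. Then there is a constant $C$ such that, for all small $\rho>0$,*

$$
\liminf_{\gamma\to\infty}\mathscr M_\rho(y^\gamma)\le a(\xi_0)+C\rho,\qquad
\limsup_{\gamma\to\infty}\mathscr M_\rho(y^\gamma)\ge b(\xi_0)-C\rho .\tag{5.2}
$$

*As $\gamma\to\infty$, the states $y^\gamma$ are precompact in $L^2(\Omega)$ and have uncountably many accumulation points.*

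*Proof.* (1) *Compactness.* Comparison with a fixed state $\hat y\in C_c^\infty(\Omega)$ gives $\limsup\|\beta(y^\gamma)\|\le\|\beta(\hat y)\|$. By density, $\beta(y^\gamma)\to0$ in $L^2(\Omega)$. Note that $|y^\gamma|\le M+|\beta(y^\gamma)|$.

On an interior patch, choose a constant $\tilde y$ between $a$ and $b$. We apply Lemma 2.2 with $\epsilon=0$, $e=y^\gamma-\tilde y$, $\pi=w=u^\gamma$ and $\mu=h^{-4}\beta(y^\gamma)$. It bounds $y^\gamma$ in $H^2_{\rm loc}(\Omega)$, and precompactness follows.

(2) *The profile.* Here $a$ and $b$ denote the constant values near $\xi_0$. Minimize

$$
\int_0^\infty\big(Z''^2+\beta(Z)^2\big)\,dt\quad\text{over } Z\in H^2_{\rm loc}[0,\infty)\text{ with } Z(0)=0 .
$$

The infimum is finite, and minimizing sequences are bounded in every $H^2(0,T)$. So a minimizer exists. It is of class $C^4$ and satisfies

$$
Z''''+\beta(Z)=0,\qquad Z(0)=Z''(0)=0 .\tag{5.3}
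$$

We claim that $Z$ takes values below $a$ and above $b$ on every half-line $[T,\infty)$. Suppose that $Z\ge a$ there. Then $Z''$ is concave and square integrable, hence nonpositive. So $Z$ is concave and bounded below, hence nondecreasing. Thus $\beta(Z)$ is nonnegative, nondecreasing and square integrable, and it vanishes.

It follows that $Z$ is a bounded cubic on $[T,\infty)$, that is, a constant in $[a,b]$. By uniqueness for the initial value problem, $Z$ equals this constant on $[0,\infty)$. This contradicts $Z(0)=0$. The case $Z\le b$ is symmetric.

(3) *Comparison.* On a patch $D$ centred at $\xi_0$, put $\tilde y=Z(d/h)$ and $\tilde u=A\tilde y$. By (5.3), both functions vanish on $\Gamma$, and $A\tilde u+h^{-4}\beta(\tilde y)=0$. Also $\|\tilde y\|_{L^2(D)}\le C$, because $\beta(Z)\in L^2(0,\infty)$.

By (5.1) and the monotonicity of $\beta$, Lemma 2.2 applies with $\epsilon=0$ to

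$$
e=y^\gamma-\tilde y,\qquad \pi=w=u^\gamma-\tilde u,\qquad \mu=h^{-4}\big(\beta(y^\gamma)-\beta(\tilde y)\big).
$$

It gives $\|e\|_{H^2(D')}\le C$. Since $e=0$ on $\Gamma$, we conclude that

$$
|\mathscr M_\rho(y^\gamma)-Z(\rho/h)|\le C\rho
$$

for all large $\gamma$ and small $\rho$. Together with step (2), this proves (5.2).

(4) *Accumulation points.* Fix $\rho$ with $2C\rho<b-a$. By uniform convexity, $y^\gamma\in H^1_0(\Omega)$ depends continuously on $\gamma$. Hence $\mathscr M_\rho(y^\gamma)$ takes each value $\theta\in(a+C\rho,b-C\rho)$ along some sequence $\gamma\to\infty$. By step (1), a subsequence converges in $L^2(\Omega)$ and weakly in $H^2_{\rm loc}(\Omega)$. Its limit has $\mathscr M_\rho=\theta$. □

For example, take a smooth domain whose boundary contains a flat piece, and constant bounds $a<b<0$. For every choice of $y_d$, $f$ and $\alpha$, the Lavrentiev path converges and the Moreau–Yosida path does not.

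## 6. Blow-up for unilateral constraints

We now drop the lower bound in (1.1). Define

$$
\mathscr K=\{Y\in H^2(\Omega)\cap H_0^1(\Omega):Y\le0\}.
$$

Every $Y\in\mathscr K$ has $\partial_\nu Y\ge0$. We put

$$
I(Y)=\frac12\|Y\|^2+\frac\alpha2\|AY\|^2+\frac\alpha2P(Y),\qquad P(Y)=\int_\Gamma\frac{b_-^3}{3\kappa^2\,\partial_\nu Y}\,d\xi .
$$

The integrand is $0$ where $b\ge0$, and $+\infty$ where $b<0$ and $\partial_\nu Y=0$.

**Theorem 6.1.** *Let $\Gamma$ be smooth, $a\equiv-\infty$, and $b\in C(\bar\Omega)$ with $\min_\Gamma b<0$. Then $I$ has a unique minimizer $Y^*$ in $\mathscr K$, and $Y^*\ne0$. As $\epsilon\downarrow0$,*

$$
\epsilon^{2/3}y_\epsilon\rightharpoonup Y^*\ \text{ in }H^2(\Omega),\qquad \epsilon^{4/3}J(y_\epsilon,u_\epsilon)\to I(Y^*).
$$

*Proof.* Let $\delta=\epsilon^{2/3}$. The pair $(Y_\epsilon,U_\epsilon)=\delta(y_\epsilon,u_\epsilon)$ minimizes $\frac12\|Y-\delta y_d\|^2+\frac\alpha2\|U\|^2$ subject to

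$$
AY=U+\delta f,\qquad cU+Y\le\delta b .\tag{6.1}
$$

The minimal value is $j_\epsilon=\delta^2J(y_\epsilon,u_\epsilon)$.

Suppose that $Z_\epsilon\rightharpoonup Y\in\mathscr K$ in $H^2(\Omega)\cap H^1_0(\Omega)$. We substitute $d=\delta t$ and use $\delta^3=\epsilon^2$ and Lemma 2.3. This gives

$$
\int_{\{d<T\delta\}}c^{-2}(Z_\epsilon-\delta b)_+^2\,dx\ \to\ P_T(Y):=\int_\Gamma\int_0^T\kappa^{-2}(b_--t\,\partial_\nu Y)_+^2\,dt\,d\xi .\tag{6.2}
$$

Moreover, $P_T(Y)\uparrow P(Y)$ as $T\to\infty$.

(1) *Upper bound.* Let $\zeta\in C^\infty(\bar\Omega)$ be positive in $\Omega$ and equal to $d$ near $\Gamma$. Given $Y_0\in\mathscr K$ and $\theta>0$, put $Y=Y_0-\theta\zeta$ and

$$
\hat U=\min\big(AY-\delta f,\ c^{-1}(\delta b-Y)\big),\qquad \hat Y=A^{-1}(\hat U+\delta f).
$$

The maximum principle gives $\hat Y\le Y$, so $(\hat Y,\hat U)$ satisfies (6.1). Pointwise,

$$
\hat U^2\le(AY-\delta f)^2+c^{-2}(Y-\delta b)_+^2 .
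$$

Since $Y\le-\theta\zeta$, the last term is supported in $\{d<T\delta\}$ for a fixed $T$. By (6.2),

$$
\limsup\|\hat U\|^2\le\|AY\|^2+P(Y)<\infty .
$$

Also $\hat U\to AY$ a.e., hence weakly in $L^2$. Thus $\hat Y\to Y$ in $L^2$, and $\limsup j_\epsilon\le I(Y)$. We have $P(Y)\le P(Y_0)$, so letting $\theta\downarrow0$ gives

$$
\limsup j_\epsilon\le\inf_{\mathscr K}I<\infty .
$$

(2) *Lower bound.* By step (1), $U_\epsilon$ is bounded in $L^2$ and $Y_\epsilon$ is bounded in $H^2$. Let $Y_\epsilon\rightharpoonup Y$ along a subsequence. By (6.1), $Y\in\mathscr K$ and $|U_\epsilon|\ge c^{-1}(Y_\epsilon-\delta b)_+$. Furthermore, $\mathbf 1_{\{d>T\delta\}}U_\epsilon\rightharpoonup AY$. Splitting $\Omega$ at $d=T\delta$ and using (6.2), we get

$$
\liminf\|U_\epsilon\|^2\ge\|AY\|^2+P_T(Y).
$$

Letting $T\to\infty$ gives $\liminf j_\epsilon\ge I(Y)$.

Hence $Y$ minimizes $I$. Since $I$ is strictly convex, the minimizer is unique and the whole family converges. Finally, $I(0)=\infty$ shows that $Y^*\ne0$. □

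The profile $Y^*$ does not depend on $y_d$, on $f$ or on the values of $b$ inside $\Omega$. To leading order, the computed state is a response to the boundary incompatibility alone.

## 7. Conclusions

When two state bounds contradict the Dirichlet condition on a smooth part of the boundary, the Lavrentiev regularization replaces that condition by the Cauchy data of the bound that was not violated. Under the hypotheses of Theorem 4.2, the regularized states therefore converge although the original problem may be infeasible. Convergence of the states in $L^2$ is thus no evidence of feasibility. The outcome depends on the regularization and on the presence of a second bound, as Theorems 5.1 and 6.1 show.

Two questions are left open. The first is whether the Lavrentiev path converges when $\Gamma_0$ meets $\Gamma_\pm$. The second is whether Theorem 5.1 extends to curved boundaries and variable bounds.
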